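# Monotone Covering Problems with Additional Covering Constraints and an Excluded Graphic Minor

Claude

*Autonomous unpublished manuscript*

**Abstract.** We minimize a nonnegative linear function over the 0/1 solutions of $Ax\ge b$, where $A$ is a 0/1 matrix, subject to a fixed number $k$ of additional covering constraints. Correa and Levin gave a polynomial time approximation scheme (PTAS) for $k=1$ when the covering polytope is integral and a graph attached to each of its edges is a star, a path, or a cycle. We give a PTAS for every fixed $k$ under a weaker condition. The condition holds for all totally unimodular matrices whose matroid excludes a fixed graphic minor, and in particular for all 0/1 network matrices. Unless NP has randomized subexponential algorithms, no other minor-closed class of regular matroids admits a PTAS, and the four conjectures of Correa and Levin fail. For $k=1$ we also convert any $\alpha$-approximation for the underlying problem, valid for all nonnegative costs, into a $(4\alpha^2/(4\alpha-1)+\varepsilon)$-approximation. Assuming the Small Set Expansion Hypothesis and P $\ne$ NP, this ratio is optimal for every integer $\alpha\ge1$.

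*Key words:* approximation algorithms; covering integer programs; total unimodularity; regular matroids

## 1. Introduction

Let $A$ be a 0/1 matrix with $n$ columns, and let $b$ and $c$ be nonnegative integer vectors. The *basic optimization problem* is

$$\text{(BO)}\qquad \min\{cx:\ Ax\ge b,\ x\in\{0,1\}^n\}.$$

We add a fixed number $k\ge1$ of covering constraints, whose data $w^i,W_i$ are nonnegative integers written in binary:

$$(\mathrm{IP}_k)\qquad \min\{cx:\ Ax\ge b,\ \ w^ix\ge W_i\ (i=1,\dots,k),\ \ x\in\{0,1\}^n\}.$$

We assume that the problem is feasible and denote its optimal value by OPT. Sets are identified with their incidence vectors, and a feasible solution of (BO) is called a *cover*. Every superset of a cover is a cover. We write $\mathcal P=\{x\in[0,1]^n:Ax\ge b\}$.

**Related work.** Correa and Levin [4], extending a method of Ravi and Goemans [23], attach a bipartite graph to every edge of an integral polytope $\mathcal P$. They call $\mathcal P$ *easy* if all these graphs are stars, paths, or cycles, and their main theorem is a PTAS for $(\mathrm{IP}_1)$ on easy polytopes. It applies to three families of totally unimodular (TU) matrices: those with at most two ones per column, those with laminar columns, and those whose columns are non-nested intervals. They ask about general TU matrices. They also conjecture that integrality alone suffices for a PTAS, and that an $\alpha$-approximation for (BO) yields an $(\alpha+\varepsilon)$-approximation for $(\mathrm{IP}_1)$ [4, Conjectures 4.1–4.4].

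Later schemes treat matchings, matroids, and matroid intersection with one or several budgets; see Berger et al. [1], Chekuri et al. [3], Grandoni et al. [11], and Doron-Arad et al. [9]. We know of no earlier scheme for $(\mathrm{IP}_1)$ on all 0/1 network matrices.

Several of our tools come from elsewhere. Merging the vertices of a low-dimensional face is used in [11]. Separators in exchange graphs are used in geometric local search by Mustafa and Ray [19]. Our condition adapts the fractional treewidth-fragility of Dvořák [10], and a tree form of Seymour's decomposition [25] appears in Dinitz and Kortsarz [7].

The algorithm of §4 follows the Lagrangian method of Könemann et al. [15] for partial covering, which loses a factor $4/3$ and needs a Lagrangian multiplier preserving subroutine (see also Mestre [18]). For budgeted maximization, Kulik et al. [16] give a black-box reduction, and Doron-Arad and Shachnai [8] prove a tight bound for bipartite independent set under the Small Set Expansion Hypothesis (SSEH) of [21]. Theorems 4.2 and 4.3 are covering counterparts of these two results.

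**Our results.** Let $N(A)$ be the matroid represented by the rows of $A$ together with the unit vectors $e_1,\dots,e_n$. It is regular when $A$ is TU. Let $M(K_t)$ be the cycle matroid of the complete graph $K_t$. Our main result, Theorem 3.1, gives a deterministic PTAS for $(\mathrm{IP}_k)$, for every fixed $k$ and arbitrary $b$, in each of the following cases:

(i) $\mathcal P$ is integral and easy;

(ii) $A$ is TU and $N(A)$ has no $M(K_t)$ minor, where $t$ is fixed.

The returned solution satisfies all constraints exactly. Case (i) with $k=1$ is the theorem of [4]. Case (ii) includes every 0/1 network matrix, since then $N(A)$ is cographic and has no $M(K_5)$ minor. This is the problem of multicovering the arcs of an oriented tree by directed paths, and it contains all three families of [4]. Case (ii) also includes vertex cover in bipartite graphs that exclude a fixed minor.

For $k=1$ and any class on which (BO) has an $\alpha$-approximation for all nonnegative costs, Theorem 4.2 gives the ratio $\rho(\alpha)+\varepsilon$, where

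$$\rho(\alpha)=\frac{4\alpha^2}{4\alpha-1}=\alpha+\frac{\alpha}{4\alpha-1}.$$

This is $4/3+\varepsilon$ whenever $\mathcal P$ is integral.

**Computational complexity.** Consider the assumption

$$\mathrm{NP}\not\subseteq\bigcap_{\xi>0}\mathrm{BPTIME}\big(2^{n^\xi}\big).\tag{H}$$

Under (H), a minor-closed class of regular matroids admits a PTAS if and only if it falls under case (ii) for some $t$ (Theorem 4.1), and all four conjectures of [4] are false. Under SSEH, improving on $\rho(\alpha)$ by a constant is NP-hard in general for every integer $\alpha\ge1$, and for $\alpha=1$ this holds already for TU matrices (Theorem 4.3).

## 2. The framework

**Definition 2.1.** An *exchange graph* for covers $S,T$ is a bipartite graph $H$ with sides $S\setminus T$ and $T\setminus S$ such that $(S\cap T)\cup K$ is a cover for every vertex cover $K$ of $H$.

**Definition 2.2.** A class of pairs $(A,b)$ with integral $\mathcal P$ is *fragile* if for every $\delta>0$ there are an integer $q$ and a polynomial time algorithm for the following task. Given a member of the class, adjacent vertices $S,T$ of $\mathcal P$, and rational weights $g\ge0$, find an exchange graph $H$ for $S,T$ and a set $Z\subseteq S\triangle T$ such that $g(Z)\le\delta\, g(S\triangle T)$ and $H-Z$ has treewidth at most $q$.

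**Lemma 2.1.** *The class of easy integral polytopes is fragile.*

*Proof.* For a constraint $ax\ge b_i$, the graph of [4, §2 and §3.4] contains $\max\{0,b_i-a(S\cap T)\}$ disjoint edges inside the support of $a$. It is therefore an exchange graph. Stars, paths, and cycles have treewidth at most two, so we take $Z=\emptyset$. □

The rest of this section proves that case (ii) is fragile. We may assume $t\ge6$.

### 2.1. Decomposing the matrix

A *configuration* is a set $U$ of nonzero, pairwise nonparallel vectors that are the rows of a TU matrix. A *triangle* is a circuit of size three. We use the following standard facts [20; 24, Chapters 19–21].

**(U1)** The vectors of $U$ have coordinates $0,\pm1$ in every basis $B\subseteq U$ of the span of $U$. Hence a plane contains at most three vectors of $U$, and a triangle sums to zero after sign changes. A linear functional with values $0,\pm1$ on a triangle is thus nonzero on none or exactly two of its vectors.

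**(U2)** Subsets of $U$ have the same rank over $\mathbb R$ and over $\mathrm{GF}(2)$. A set of nonzero binary vectors that contains the unit vectors and has a regular matroid can be signed in polynomial time to form a configuration. The signing is unique up to negating vectors and coordinates.

**(U3)** If the matroid of $U$ is graphic (respectively, cographic), then $U$ can be identified in polynomial time with the edges of a connected directed graph, so that the linear functionals on $U$ are the potential differences (respectively, the circulations).

Call a matroid *basic* if it is graphic, cographic, or the rank-five matroid $R_{10}$. We use Seymour's theorem in the following form [25; 20, §9.3 and Chapter 13; 24, Chapter 20].

**(U4)** Let $E$ be a set of nonzero binary vectors whose matroid is regular and not basic. One can find in polynomial time a partition $(X,Y)$ of $E$ such that $L=\langle X\rangle\cap\langle Y\rangle$ has dimension $h\le2$ and $|X|,|Y|\ge2^h$. Moreover, with $\Gamma=L\setminus\{0\}$, the matroids of $X\cup\Gamma$ and $Y\cup\Gamma$ are isomorphic to minors of the matroid of $E$. Conversely, 1-, 2-, and 3-sums of regular matroids are regular.

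Let $U_0$ consist of the distinct nonzero rows of the TU matrix $A$ and the unit vectors.

**Lemma 2.2.** *One can compute in polynomial time a configuration $U\supseteq U_0$ in $\mathbb R^n$, a tree $\mathcal T$, and pieces $U_\tau$, one for each node $\tau$, whose union is $U$ and which have the following properties.*

(a) *The matroid of each piece is basic and is isomorphic to a minor of $N(A)$.*

(b) *For each edge $\tau\sigma$ of $\mathcal T$, the set $U_\tau\cap U_\sigma$ is empty, a singleton, or a triangle. It spans $V_{\tau\sigma}\cap V_{\sigma\tau}$, where $V_{\tau\sigma}$ is the span of the pieces on the $\sigma$ side of the edge.*

*Proof.* Work first over $\mathrm{GF}(2)$. For each set $E$ of nonzero vectors with a regular matroid, we construct a regular set $\hat E$ with $E\subseteq\hat E\subseteq\langle E\rangle$ and such a decomposition of $\hat E$. We maintain the additional property that every triangle of $\hat E$ lies in a piece.

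If $E$ is basic, use one piece. Otherwise apply (U4) and put $E_1=X\cup\Gamma$ and $E_2=Y\cup\Gamma$. Since $|\Gamma|<2^h$, neither $X$ nor $Y$ is contained in $L$. Thus $E_1$ and $E_2$ have smaller rank than $E$, and we can recurse.

Put $\hat E=\hat E_1\cup\hat E_2$, and note that $\hat E_1\cap\hat E_2=\Gamma$. Up to parallel elements, $\hat E$ is the $(h+1)$-sum of $\hat E_1$ and $\hat E_2$ with the elements of $\Gamma$ duplicated, so it is regular. Each of the two trees has a piece containing $\Gamma$, and we join these pieces by an edge.

Property (a) is inherited, and (b) holds for the new edge. Consider an old edge, say of the first tree, whose sides span $V'$ and $V''$, with the second tree attached on the side of $V''$. If $v'=v''+y$ with $v'\in V'$, $v''\in V''$, and $y\in\langle Y\rangle$, then $y\in L\subseteq V''$. Hence $V'\cap(V''+\langle Y\rangle)=V'\cap V''$, and (b) persists. A triangle of $\hat E$ has two vectors in one part, say $\hat E_1$. Its third vector is in $\langle X\rangle\cap\hat E=\hat E_1$, so the triangle lies in a piece.

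If $E$ is not basic, its rank $r$ is at least four, and the ranks of $E_1,E_2$ are less than $r$ and sum to at most $r+2$. By induction there are at most $\max\{1,r-2\}$ pieces, so the recursion takes polynomial time.

Apply this construction to $U_0$ and sign the result. By (U2) the signing can be chosen to agree with $U_0$. Properties (a) and (b) depend only on ranks, so they hold over $\mathbb R$. □

### 2.2. Pairings within one piece

Let $U$ be a configuration, let $B\subseteq U$ be a basis of its span, and let $\varphi$ be a linear functional with values $0,\pm1$ on $U$. Put $B^\varphi=\{e\in B:\varphi(e)\ne0\}$.

For $v=\sum_{e\in B}v_ee\in U$, the *charge* of $e$ in $v$ is $v_e\varphi(e)\in\{0,\pm1\}$. The charges sum to $\varphi(v)$. A *pairing* of $v$ is a matching of elements of charge $+1$ to elements of charge $-1$ that uses all elements of nonzero charge, except for one when $\varphi(v)\ne0$. That element is the *leftover*, and its charge is $\varphi(v)$. A pairing of $v$ also serves as a pairing of $-v$.

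**Lemma 2.3.** *Suppose the matroid of $U$ is basic and has no $M(K_t)$ minor. One can find in polynomial time a graph on $B^\varphi$ with no $K_t$ minor, and a pairing of every $v\in U$ by edges of this graph, with the following property. If $v,v'$ lie in a common triangle and $\varphi(v),\varphi(v')\ne0$, then their leftovers are equal or adjacent.*

*Proof.* For $R_{10}$, use the complete graph on $B^\varphi$, which has at most five vertices.

Next, suppose that $\varphi$ is a sum of functionals with values $0,\pm1$ and disjoint supports in $U$. It then suffices to treat each summand and take the disjoint union of the graphs, because by (U1) the vectors $v,v'$ of the statement lie in the support of the same summand. A potential difference with values $0,\pm1$ splits in this way by thresholding an integer potential. A circulation with values $0,\pm1$ splits into cycles. So, with $G$ the graph from (U3), two cases remain.

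*Case 1 ($U$ is graphic and $\varphi$ comes from a 0/1 potential).* Here $B$ is a spanning tree of $G$. Contract $B\setminus B^\varphi$, root the remaining tree, and name each nonroot vertex by the tree edge to its parent. Deleting the root gives a graph on $B^\varphi$. It is a minor of $G$, so it has no $K_t$ minor.

Let $v$ have ends $x,y$ after the contraction. The tree path from $x$ to $y$ ascends along $f_1,\dots,f_p$ and then descends along $f_{p+1},\dots,f_s$. These are the elements of nonzero charge. Their charges alternate, since they are the successive changes of a 0/1 potential.

In each of the two parts, pair consecutive edges, starting from the top. Each pair names a child and its parent. Only $f_1$, which names $x$, and $f_s$, which names $y$, can remain. If both remain, then $s$ is even, so their charges are opposite. They are adjacent through $v$, and we pair them.

Any leftover of $v$ therefore names an end of $v$. The three vertices of a triangle of $G$ are pairwise equal or adjacent after the contraction, which gives the required property.

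*Case 2 ($U$ is cographic and $\varphi$ is a unit flow around a cycle $C$).* Here $U\setminus B$ is a spanning tree of $G$. The matroid is simple, so $G$ is 3-edge-connected, and the triangles are cuts of size three.

Traverse $C$ and replace each edge of $C\cap B$ by the tree path between its ends. This gives a closed walk in the tree. Each step is *owned* by the edge of $C$ from which it came. For a tree edge $v$, the charge of $e\in C\cap B$ in $v$ is nonzero exactly when $e$ owns a step across $v$, and its sign is determined by the direction of that step.

Root the tree at the start of the walk. Make each step away from the root the *partner* of the next step across the same edge. Partners have opposite directions, and the pairs of partners are nested like parentheses.

Represent the edges of $C$ by points on a circle, in their cyclic order. Inside the circle, join the owners of every two partners. These chords do not cross, because the steps of each owner are consecutive.

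Outside the circle, for each cut of size three that meets $C$, join the two edges in which it does so. These chords do not cross either. Otherwise, the shores $X,Y$ of two such cuts would divide the vertices into four nonempty sets. Write $d(\cdot)$ for cut size. The inequalities

$$d(X\cap Y)+d(X\cup Y)\le6,\qquad d(X\setminus Y)+d(Y\setminus X)\le6$$

and 3-edge-connectivity would give $d(X\cap Y)=d(X\setminus Y)=3$. Then $d(X)$ would be even, a contradiction.

The resulting graph is planar. A tree edge $v\in C$ owns a single step, whose partner is owned by an element of $C\cap B$. Contract $v$ into that element. We obtain a planar graph on $C\cap B=B^\varphi$.

For each tree edge $v$, the partner steps across $v$ give a pairing of $v$. If $v\in C$, the leftover is the element into which $v$ was contracted. Each $v\in B$ has the empty pairing, and it is its own leftover if $v\in C$. The outside chords give the required property of triangles. □

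### 2.3. Combining the pieces

Take the decomposition of Lemma 2.2. For each index $j$, choose a node $\tau$ with $e_j\in U_\tau$ as its *home*. For an edge $\tau\sigma$, let $J_{\tau\sigma}$ be the set of indices whose home is on the $\sigma$ side. Let $v^{\tau\sigma}$ be the vector obtained from $v$ by setting all coordinates outside $J_{\tau\sigma}$ to zero. Let $\Gamma_{\tau\sigma}$ be the set of vectors of $U_\tau\cap U_\sigma$ supported in $J_{\tau\sigma}$. This set is empty, a singleton, or a triangle.

**Lemma 2.4.** *If $v\in U_\tau$, then $v^{\tau\sigma}=0$ or $v^{\tau\sigma}=\pm u$ for some $u\in\Gamma_{\tau\sigma}$.*

*Proof.* Let $\Gamma=U_\tau\cap U_\sigma$, let $L$ be its span, and let $L'\subseteq L$ be the subspace of vectors supported in $J_{\tau\sigma}$. We have $v^{\tau\sigma}\in V_{\tau\sigma}$ and $v^{\tau\sigma}=v-v^{\sigma\tau}\in V_{\sigma\tau}$. Hence $v^{\tau\sigma}\in L'$, and we may assume $L'\ne\{0\}$.

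If $\dim L'=2$, then $v^{\tau\sigma}$ and the three vectors of $\Gamma$ are coplanar rows of a TU matrix, namely $U$ with some columns set to zero. The claim follows from (U1).

If $\dim L'=1$, it suffices to show that $L'$ contains a vector of $\Gamma$, since all entries are $0,\pm1$. This is clear if $L'=L$. Otherwise $\Gamma$ is a triangle, and the map $u\mapsto u^{\sigma\tau}$ on $L$ has kernel $L'$ and rank one. The images of the three vectors are $0,\pm1$ multiples of one vector, and they sum to zero after sign changes. So one image is zero. □

We also need a theorem of DeVos et al. [6], in the algorithmic form of Demaine et al. [5].

**(D)** For every $t$ there is a constant $\nu_t$ such that, for every integer $p\ge2$, the vertices of a graph with no $K_t$ minor can be partitioned in polynomial time into $p$ classes, the deletion of any one of which leaves treewidth at most $\nu_tp$.

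**Theorem 2.1.** *For fixed $t$, the class of pairs $(A,b)$ in which $A$ is a 0/1 TU matrix and $N(A)$ has no $M(K_t)$ minor is fragile.*

*Proof.* The polytope $\mathcal P$ is integral. Let $S,T$ be adjacent vertices and put $\varphi(v)=v\cdot(T-S)$. The constraints that are tight on this edge give $n-1$ independent vectors of $U_0$ on which $\varphi$ vanishes. Adding $e_j$ for some $j\in S\triangle T$ gives a basis. By (U1), $\varphi$ has values $0,\pm1$ on all of $U$.

*Local graphs.* For each ordered pair of adjacent nodes, choose a basis $B_{\tau\sigma}\subseteq\Gamma_{\tau\sigma}$ of the span of $\Gamma_{\tau\sigma}$ containing at most one vector with $\varphi\ne0$. This is possible by (U1). Let $B_\tau$ consist of the unit vectors with home $\tau$ and the sets $B_{\tau\sigma}$ for all neighbors $\sigma$. These parts have disjoint supports, so $B_\tau$ is independent. By Lemma 2.4 it spans $U_\tau$.

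Apply Lemma 2.3 to $(U_\tau,B_\tau,\varphi)$ to obtain a graph $H_\tau$ and *local* pairings. A vertex of $H_\tau$ is either an index of $S\triangle T$ with home $\tau$, or the unique vector of some $B_{\tau\sigma}$ with $\varphi\ne0$. We call a vertex of the second kind $\sigma$. Its charge in $v\in U_\tau$ is $\varphi(v^{\tau\sigma})$.

*The exchange graph.* For $v\in U_\tau$ we define a pairing $M(\tau,v)$ with respect to the basis $e_1,\dots,e_n$, whose leftover, if any, is denoted by $\ell(\tau,v)$. For each neighbor $\sigma$ with $v^{\tau\sigma}=\pm u$, $u\in\Gamma_{\tau\sigma}$, include $M(\sigma,u)$. Then include the local pairing of $v$, replacing each vertex $\sigma$ by the corresponding $\ell(\sigma,u)$. The same replacement turns the local leftover into $\ell(\tau,v)$.

Since $u^{\sigma\tau}=0$, the recursion only moves away from $\tau$ and visits each node at most once. By induction the index $\ell(\sigma,u)$ has charge $\varphi(v^{\tau\sigma})$ in $v$, the same as the vertex it replaces. Hence $M(\tau,v)$ is a pairing.

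Let $H$ be the graph on $S\triangle T$ formed by one such pairing for each nonzero row $a$ of $A$. The charge of $j$ in $a$ is $a_j(T_j-S_j)$. So the pairing of $a$ is a matching between $S\setminus T$ and $T\setminus S$, inside the support of $a$, of size $\min\{a(S\setminus T),a(T\setminus S)\}$. Every vertex cover $K$ of $H$ therefore satisfies

$$a\big((S\cap T)\cup K\big)\ge\min\{a(S),a(T)\}.$$

Thus $H$ is an exchange graph.

*Its structure.* Put $P_{\tau\sigma}=\{\ell(\sigma,u):u\in\Gamma_{\tau\sigma},\ \varphi(u)\ne0\}$. This is a subset of $J_{\tau\sigma}$ with at most two elements. Form $G_\tau$ from $H_\tau$ by replacing each vertex $\sigma$ by a clique of copies, indexed by $P_{\tau\sigma}$, with all adjacencies inherited. Each other vertex is its own single copy. Let $\beta_\tau$ be the vertex set of $G_\tau$. Then $H$ is a subgraph of $G=\bigcup_\tau G_\tau$, and $\ell(\tau,v)\in\beta_\tau$ is a copy of the local leftover of $v$.

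Suppose that $j\in\beta_\tau$ and that its home is on the $\sigma$ side of an edge $\tau\sigma$. Then $j\in P_{\tau\sigma}$, and hence $j\in\beta_\sigma$. It follows that the nodes whose sets contain $j$ form a subtree, and that

$$\beta_\tau\cap\beta_\sigma=P_{\tau\sigma}\cup P_{\sigma\tau}.$$

For $u\in\Gamma_{\tau\sigma}\cup\Gamma_{\sigma\tau}$ with $\varphi(u)\ne0$, the construction gives $\ell(\tau,u)=\ell(\sigma,u)$. There are at most two such vectors $u$, and if there are two, they lie in a triangle of both pieces. By Lemma 2.3, $\beta_\tau\cap\beta_\sigma$ is a clique of size at most two in both $G_\tau$ and $G_\sigma$. So $G$ is obtained by gluing the graphs $G_\tau$ along cliques, following $\mathcal T$.

*The deleted set.* Root $\mathcal T$, and let $\beta'_\tau$ be the part of $\beta_\tau$ not shared with the parent of $\tau$. These sets partition $S\triangle T$. Weigh each vertex of $H_\tau$ by the total $g$-weight of its copies in $\beta'_\tau$. Apply (D) to $H_\tau$ with $p=\lceil1/\delta\rceil+1$, take a lightest class, and let $Z_\tau$ be the set of its copies in $\beta'_\tau$. Then $Z=\bigcup_\tau Z_\tau$ has weight at most $\delta\,g(S\triangle T)$.

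Take a tree decomposition of $H_\tau$ minus this class, of width at most $\nu_tp$. Replace each vertex by its copies, and add the at most two vertices of $\beta_\tau\setminus\beta'_\tau$ to every bag. This shows that $G_\tau-Z$ has treewidth at most $2\nu_tp+3$. Gluing along cliques preserves this bound, so it holds for $G-Z$ and for $H-Z$. □

## 3. A polynomial time approximation scheme for a fragile class

The scheme starts from an optimal fractional solution and repeatedly decreases the concave function

$$\Psi(x)=cx+\varepsilon\sum_jc_jx_j(1-x_j).$$

Each round replaces a small multiple of two adjacent vertices by a single cover. For $0<\varepsilon<1$, the gradient satisfies $0\le\nabla\Psi(x)\le2c$ on the unit cube, and

$$\Psi(x+z)=\Psi(x)+\nabla\Psi(x)\cdot z-\varepsilon\sum_jc_jz_j^2.\tag{1}$$

Fix a rational $\varepsilon\in(0,1)$ and put

$$\gamma=\frac{\varepsilon}{2(k+1)^4},\qquad \delta=\frac{\varepsilon\gamma}{16(k+1)},\qquad \kappa=\frac{\varepsilon^2\gamma\delta}{16k(q+1)},$$

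where $q$ is the constant of Definition 2.2 for this $\delta$. We use repeatedly that a vertex of a unit cube cut by $k$ inequalities has at most $k$ fractional coordinates.

### 3.1. The algorithm

We try all possible guesses, skip those that are infeasible, and return the best solution found.

**(1)** Guess the $h=\lceil1/(\varepsilon\kappa)\rceil$ most expensive elements of an optimal solution. (An optimal solution with fewer elements is found by enumeration.) Fix them to 1, and let $c_0$ be their cost. Fix to 0 every other variable that is more expensive than the cheapest guessed element. Reset the costs of all fixed variables to zero, and let $c_{\max}$ be the largest remaining cost. The function $\Psi$ refers to these new costs.

Let $Q$ be the set of points of $\mathcal P$ that obey the fixings and the $k$ additional constraints. Find a vertex $x$ of $Q$ minimizing $cx$, and put $C=\max\{cx,\ c_{\max}/\kappa\}$.

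**(2)** Let $F$ be the smallest face of $\mathcal P$ containing $x$. Write $x$ as a convex combination of at most $k+1$ vertices of $F$, and let $S$ have the largest coefficient. If $\sum_{j\in S}c_j(1-x_j)\le\varepsilon C$, go to step (6).

**(3)** Write $x-S=\sum_r\mu_r(T_r-S)$ with at most $k$ terms, where $\mu_r\ge0$ and each $T_r$ is a neighbor of $S$ in $F$. Let $T$ be the $T_r$ that maximizes $\mu_r\,c(S\setminus T_r)$.

**(4)** Put $D=S\triangle T$ and $g=\nabla\Psi(x)$, and obtain $H$ and $Z$ from Definition 2.2. Add at most $(q+1)/\delta$ vertices to $Z$ so that every component $K_r$ of $H-Z$ has weight $g(K_r)\le\delta g(D)$.

Given numbers $s_r\in[0,1]$, one for each component, let $y(s)$ equal 1 on $(S\cap T)\cup Z$, $s_r$ on $K_r\cap T$, $1-s_r$ on $K_r\cap S$, and 0 elsewhere. Find a vertex solution $s$ minimizing $g\cdot y(s)$ subject to

$$w^iy(s)\ge\tfrac12\big(w^i(S)+w^i(T)\big),\qquad i=1,\dots,k.$$

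Let $R$ be the support of $y(s)$.

**(5)** Put $x'=x+\gamma(2R-S-T)$. Replace $x$ by a vertex of $Q$ that minimizes the linear function with coefficient vector $\nabla\Psi(x')$. Return to step (2).

**(6)** Find a vertex solution $y$ minimizing $cy$ subject to $S\le y\le\mathbf 1$, the fixings, and the $k$ additional constraints. Return its support.

### 3.2. Analysis of the running time

There are $n^{O(h)}$ guesses. The number of rounds is bounded by a constant in §3.3.

**Lemma 3.1.** *Each step can be carried out in polynomial time.*

*Proof.* All points of $F$ obey the fixings. If $\dim F>k$, some nonzero direction within $F$ is orthogonal to every $w^i$, which is impossible because $x$ is a vertex of $Q$. So $\dim F\le k$. The representations in steps (2) and (3) exist by Carathéodory's theorem, applied to $F$ and to the cone of its edges at $S$.

The tight constraints give the affine hull of $F$, and a point of this hull is determined by at most $k$ suitably chosen coordinates. Thus $F$ has at most $2^k$ vertices, and we can list them. Adjacency and both representations are then found by linear programming.

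For step (4), compute a rooted tree decomposition of $H-Z$ of width at most $q$ [2]. While the remaining vertices weigh more than $\delta g(D)$, choose a lowest node whose subtree contains more than this much remaining weight. Move its bag into $Z$ and set aside the other vertices of the subtree. Each component set aside lies below a single child, so it weighs at most $\delta g(D)$. At most $1/\delta$ bags are moved. The linear program in step (4) is feasible, since we can set every $s_r=1/2$.

Finally, $x$ is always a vertex of $Q$, so its encoding length is polynomial. □

### 3.3. Analysis of correctness

Consider a round that starts with $\Psi(x)\le(1+\varepsilon)C$ and reaches step (3). In such a round $cx\le2C$ and $C>0$.

**Lemma 3.2.** *We have $c(D)>\varepsilon C/k$, and $x=\gamma S+\gamma T+(1-2\gamma)\tilde x$ for some $\tilde x\in F$.*

*Proof.* The vectors $T_r-S$ are nonzero $0,\pm1$ vectors in a common orthant. Hence every $\mu_r\le1$, and

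$$\sum_r\mu_r\,c(S\setminus T_r)=\sum_{j\in S}c_j(1-x_j)>\varepsilon C.$$

The coefficient $\mu$ of $T$ therefore satisfies $\mu\,c(S\setminus T)>\varepsilon C/k$, which proves the first claim. Also $c(S)\le(k+1)cx\le2(k+1)C$, so $\mu\ge\varepsilon/(2(k+1)^2)$.

For some $x''\in F$ we have the two expressions

$$x=\frac1{k+1}S+\frac k{k+1}x''=\Big(1-\sum_r\mu_r\Big)S+\sum_r\mu_rT_r.$$

Average them with weights $1-\theta$ and $\theta$, where $\theta=(k+1)^{-2}$. The coefficient of $S$ is at least

$$\frac{1-\theta}{k+1}-\theta(k-1)=\theta\,\frac{2k+1}{k+1}\ge\gamma.$$

The coefficient of $T$ is at least $\theta\mu\ge\gamma$, and all other coefficients are nonnegative. □

**Lemma 3.3.** *The set $R$ is a cover that obeys the fixings and satisfies $2w^i(R)\ge w^i(S)+w^i(T)$ for all $i$. Moreover,*

$$g(R)-\tfrac12\big(g(S)+g(T)\big)\le\tfrac14\varepsilon\gamma\,c(D).$$

*Proof.* An edge of $H$ either meets $Z$ or has values $s_r$ and $1-s_r$ at its ends. So $R\cap D$ is a vertex cover of $H$, and $R$ is a cover. It obeys the fixings because $S\cap T\subseteq R\subseteq S\cup T$. The weight inequalities follow from $R\ge y(s)$.

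The choice $s_r=1/2$ has value at most $\frac12(g(S)+g(T))+g(Z)$, where $g(Z)\le\delta g(D)+(q+1)\max_jg_j/\delta$. Passing to the support affects at most $k$ components and adds at most $k\delta g(D)$. Since $g\le2c$ and $c_{\max}\le\kappa C$, the left-hand side of the claim is at most

$$2(k+1)\delta\,c(D)+\frac{2(q+1)\kappa C}{\delta}=\frac{\varepsilon\gamma}{8}c(D)+\frac{\varepsilon\gamma}{8}\cdot\frac{\varepsilon C}{k}.$$

Now use $c(D)>\varepsilon C/k$. □

**Proposition 3.1.** *The round decreases $\Psi$ by at least $\varepsilon^2\gamma^2C/(2k)$.*

*Proof.* By Lemma 3.2, $x'=2\gamma R+(1-2\gamma)\tilde x$, so $x'$ lies in $\mathcal P$ and obeys the fixings. By Lemma 3.3, $w^ix'\ge w^ix$ for all $i$. Thus $x'\in Q$.

The vector $x'-x$ has entries $\pm\gamma$ on $D$ and is zero elsewhere. Equation (1) and Lemma 3.3 give

$$\Psi(x')-\Psi(x)\le\tfrac12\varepsilon\gamma^2c(D)-\varepsilon\gamma^2c(D)\le-\frac{\varepsilon^2\gamma^2C}{2k}.$$

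The new vertex $x^+$ satisfies $\nabla\Psi(x')\cdot(x^+-x')\le0$. By (1), $\Psi(x^+)\le\Psi(x')$. □

**Theorem 3.1.** *For every fixed $k$, problem $(\mathrm{IP}_k)$ has a PTAS on every fragile class. In particular, it has a PTAS on easy integral polytopes and, for every fixed $t$, on 0/1 TU matrices $A$ for which $N(A)$ has no $M(K_t)$ minor.*

*Proof.* Initially $\Psi(x)\le(1+\varepsilon)C$, and Proposition 3.1 preserves this inequality. Since $\Psi\ge0$ on the unit cube, step (6) is reached after at most $4k/(\varepsilon\gamma)^2$ rounds.

In that step, the coordinatewise maximum of $S$ and $x$ is feasible for the linear program. Its cost is

$$cx+\sum_{j\in S}c_j(1-x_j)\le(1+2\varepsilon)C.$$

Passing to the support of $y$ adds at most $kc_{\max}\le\varepsilon C$. The returned set contains the cover $S$ and satisfies the additional constraints.

For the correct guess, $c_{\max}\le\mathrm{OPT}/h\le\varepsilon\kappa\,\mathrm{OPT}$, and hence $C\le\mathrm{OPT}-c_0+\varepsilon\,\mathrm{OPT}$. The original cost of the returned set is at most

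$$c_0+(1+3\varepsilon)C\le(1+7\varepsilon)\,\mathrm{OPT}.$$

The two special cases follow from Lemma 2.1 and Theorem 2.1. □

### 3.4. Extending the PTAS to implicitly given polytopes

The proof also applies when $\mathcal P$ is the convex hull of any family closed under supersets, provided that Definition 2.2 holds and linear optimization over $\mathcal P$ takes polynomial time. Indeed, the ellipsoid method [12] optimizes over $Q$ and finds the affine hull of $\mathcal P\cap(2x-\mathcal P)$, which is the affine hull of $F$.

One example is the family of edge sets of an arbitrary graph that meet given lower bounds on the degrees. Linear optimization is a matching problem. At each vertex, match as many edges of $S\setminus T$ as possible with edges of $T\setminus S$. This gives an exchange graph of maximum degree two, so there is a PTAS for every fixed $k$.

## 4. Beyond fragile classes

### 4.1. The excluded minor is necessary

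For a hypergraph with an even number of vertices, let $\beta$ be the largest fraction of hyperedges contained in a set of half the vertices. Khot's quasi-random PCP [13] gives the following. For every $\xi>0$ there are constants $d$ and $\beta_1>\beta_0$, and a randomized reduction that maps a SAT instance of size $n$, in time $2^{O(n^\xi)}$, to a hypergraph with hyperedges of size at most $d$. With high probability, $\beta\ge\beta_1$ if the instance is satisfiable and $\beta\le\beta_0$ otherwise.

**Theorem 4.1.** *Assume (H). Fix $k\ge1$ and a minor-closed class $\mathcal N$ of regular matroids. Then $(\mathrm{IP}_k)$ has a PTAS on the 0/1 TU matrices with $N(A)\in\mathcal N$ if and only if $\mathcal N$ omits some graphic matroid.*

*Proof.* Every graphic matroid is a minor of some $M(K_t)$. So if one is omitted, Theorem 3.1 applies.

Otherwise, consider vertex cover in a bipartite graph. Its matrix is TU, and $N(A)$ is the cycle matroid of the graph with a universal vertex added, so $N(A)\in\mathcal N$.

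Given a hypergraph $(V,E)$ as above, take its bipartite incidence graph. Give cost $2d/|V|$ to each element of $V$ and cost $1/|E|$ to each element of $E$; these costs can be scaled to integers. Add the constraint that at least $|V|/2$ elements of $V$ be chosen. A solution that chooses $X\subseteq V$ must also choose every hyperedge not contained in $X$.

If $|X|>|V|/2$, some element of $X$ lies in at most $d|E|/|X|\le2d|E|/|V|$ hyperedges. Replacing it by these hyperedges does not increase the cost. Hence the optimal value is exactly $d+1-\beta$. A PTAS would approximate $\beta$ within any additive constant, contradicting (H). □

These instances have $b=\mathbf 1$, an integral covering polyhedron, and an exact algorithm for (BO). Under (H) they therefore refute Conjectures 4.1–4.4 of [4].

Rashkovits [22] derives NP-hardness of a constant gap for $\beta$ with $d=2$, conditional on statements from another preprint. If those statements hold, (H) can be replaced by P $\ne$ NP. We do not rely on this.

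### 4.2. The approximation ratio for one additional constraint

**Theorem 4.2.** *Let $\alpha\ge1$ be a constant. Suppose that, on a class of pairs $(A,b)$, problem (BO) has an $\alpha$-approximation algorithm for all nonnegative costs. Then $(\mathrm{IP}_1)$ has a $(\rho(\alpha)+\varepsilon)$-approximation algorithm on this class for every $\varepsilon>0$.*

*Proof.* After testing the set of all zero-cost elements, we may assume $\mathrm{OPT}\ge1$. Guess $\lceil1/\varepsilon\rceil$ elements and fix variables as in step (1). We work with the free variables, each of which costs at most $\varepsilon\,\mathrm{OPT}$, and with the residual constraint $wx\ge W$. Let $X^*$ be an optimal residual solution.

The $\alpha$-approximation remains available. Give cost zero to the variables fixed to 1, and a cost above $\alpha$ times the total free cost to those fixed to 0.

For $\lambda\ge0$, put $c^\lambda_j=\max\{0,c_j-\lambda w_j\}$ and $G_\lambda=\{j:c_j\le\lambda w_j\}$. Let $S_\lambda$ be the union of $G_\lambda$ and an $\alpha$-approximate cover for $c^\lambda$. If $w(S_0)\ge W$, return $S_0$. For $\lambda=\max_jc_j$, the set $S_\lambda$ contains all elements of positive weight. So bisection finds $\lambda<\lambda'$ such that $S=S_\lambda$ and $S'=S_{\lambda'}$ satisfy

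$$w(S)<W\le w(S'),\qquad(\lambda'-\lambda)\sum_jw_j\le\varepsilon.$$

Both sets contain $G=G_\lambda$. Both have $c^\lambda$-cost at most $\alpha c^\lambda(X^*)+\varepsilon$, since $c^{\lambda'}(X)\le c^\lambda(X)\le c^{\lambda'}(X)+\varepsilon$ for every set $X$.

Put $\Lambda(X)=c(X)+\lambda(W-w(X))$. Then $\Lambda(X)\ge\Lambda(G)+c^\lambda(X)$, with equality when $X\supseteq G$. Also $\Lambda(X^*)\le c(X^*)$, and $\Lambda(G)\ge z$, where $z=\lambda(W-w(S))$. Measuring costs in units of $c(X^*)+\varepsilon$, we obtain

$$\Lambda(S),\ \Lambda(S')\ \le\ \Lambda(G)+\alpha\big(1-\Lambda(G)\big)\ \le\ \alpha-(\alpha-1)z.$$

Let $p=(W-w(S))/(w(S')-w(S))\in(0,1]$ and $s=\alpha p$. The fractional vector $y=S+p\,(S'\setminus S)$ satisfies $y\ge S$ and $wy\ge W$. From $c(S)=\Lambda(S)-z$ and $c(S')=\Lambda(S')+z(1-p)/p$ we get

$$c(S')\le\alpha+\frac{\alpha z(1-s)}{s},\qquad cy\le c(S)+p\,c(S')\le\alpha+s-z(\alpha-1+s).$$

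If $s\ge1$, then $c(S')\le\alpha$. Otherwise put $z_0=s/((4\alpha-1)(1-s))$. If $z\le z_0$, then $c(S')\le\rho(\alpha)$. If $z>z_0$, then

$$cy\le\alpha+s-z_0(\alpha-1+s)=\rho(\alpha)-\frac{\alpha(2s-1)^2}{(4\alpha-1)(1-s)}\le\rho(\alpha).$$

Complete $S$ as in step (6), at a cost of at most $cy$ plus the cost of one free variable. Return the cheaper of this set and $S'$, together with the guessed elements. In the original units, its cost is at most $\rho(\alpha)(\mathrm{OPT}+\varepsilon)+\varepsilon\,\mathrm{OPT}$. Rescaling $\varepsilon$ completes the proof. □

For the lower bound we use two gap problems. Under SSEH, each is NP-hard for every sufficiently small $\delta>0$.

**(G1)** Given a bipartite graph with sides $V_1,V_2$ of size $m$, distinguish between two cases: some vertex cover has at most $(1/2+\delta)m$ vertices on each side, or every vertex cover has at least $(1-\delta)m$ vertices on some side. This is Lemma 9 of Manurangsi [17], applied to the bipartite complement. By replicating vertices we may assume $m\ge1/\delta$.

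**(G2)** Fix an integer $\alpha\ge2$. Given a hypergraph with hyperedges of size at most $\alpha$ and vertex weights $\omega$ of total 1, distinguish between two cases: some vertex cover has weight at most $1/\alpha+\delta$, or every vertex cover has weight at least $1-\delta$. Khot and Regev [14] prove this hardness from the Unique Games Conjecture, which follows from SSEH [21].

**Theorem 4.3.** *Assume SSEH. For every integer $\alpha\ge1$ there is a class of instances with $b=\mathbf 1$ on which (BO) has an $\alpha$-approximation for all nonnegative costs, while approximating $(\mathrm{IP}_1)$ within any constant smaller than $\rho(\alpha)$ is NP-hard. For $\alpha=1$, the class is bipartite vertex cover and $\rho(1)=4/3$.*

*Proof.* An instance is specified by a bipartite graph and a hypergraph with hyperedges of size at most $\alpha$. For $\alpha=1$ we always use the hypergraph with one vertex and one hyperedge, which satisfies both alternatives of (G2).

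There is a variable $x_{uv}$ for each graph vertex $u$ and hypergraph vertex $v$. For each edge $uu'$ and each pair of hyperedges $f,f'$, impose

$$\sum_{v\in f}x_{uv}+\sum_{v\in f'}x_{u'v}\ge1.$$

Say that $u$ is *served* if $\{v:x_{uv}=1\}$ meets every hyperedge. The constraints say exactly that the served vertices form a vertex cover of the graph. To approximate (BO), compute an $\alpha$-approximate way of serving each $u$ by standard LP rounding, and then solve bipartite vertex cover exactly with the resulting costs.

Reduce one SAT instance to both (G1) and (G2), or to (G1) alone if $\alpha=1$. Put $p=1/(2\alpha)$. For $u\in V_1$, give $x_{uv}$ cost $(1-p)\omega_v/m$ and weight zero. For $u\in V_2$, give it cost and weight $\omega_v/m$. Require total weight at least $p$. These data can be scaled to integers.

In the satisfiable case, serve the vertices of the small graph cover using the light hypergraph cover. If necessary, add variables on the side $V_2$ until the weight reaches $p$; this overshoots by at most $1/m\le\delta$. The cost is at most

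$$(1-p)p+p+O(\delta)=1/\rho(\alpha)+O(\delta).$$

In the unsatisfiable case, at least $(1-\delta)m$ vertices of some side are served. If that side is $V_2$, the cost is at least $(1-\delta)^2$. If it is $V_1$, the cost is at least $(1-p)(1-\delta)^2+p\ge(1-\delta)^2$. Taking $\delta$ small enough proves the theorem. □

## 5. Open problems

Our scheme has a much larger exponent than that of [4], and we have not shown that it is strongly polynomial. It would be interesting to know whether $(\mathrm{IP}_1)$ on network matrices has a scheme whose exponent is independent of $\varepsilon$.

For $k\ge2$ we have not determined the best ratio on all TU matrices or on all integral polytopes, and these two ratios may differ. We also leave open whether $\rho(\alpha)$ is optimal for noninteger $\alpha$, and whether the threshold $4/3$ follows from P $\ne$ NP alone.
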